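# A Square-Root Bound on Hiding the Class in Three-State Hierarchical Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hierarchical naive Bayes model can predict its class accurately even though every small set of features is independent of the class. We show that this effect is limited when the latent variables have at most three states. If such a model has $n$ features and two equally likely classes, and no set of fewer than $k$ features depends on the class, then its accuracy is at most $1/2+n/(2k^2)$. The tree and the parameters are arbitrary, and the bound has a version that tolerates very weak dependence. In the other direction, three-state models reach accuracy 0.93 with $k=n^{1/3}$. As an application, let each feature value be missing independently with a fixed probability. For three-state models of accuracy at least 0.9, the worst-case number of records needed to decide which class is which lies between $\exp(\Omega(n^{1/3}))$ and $\exp(O(\sqrt n\log^2 n))$. That number is at most polynomial for two states and is exponential for four.

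**Keywords:** Hierarchical naive Bayes model, latent variables, missing values, sample complexity, reconstruction on trees.

## 1 Introduction

Latent variables allow a classifier to use evidence that no single feature carries. Zhang, Nielsen and Jensen [12] introduced hierarchical naive Bayes (HNB) models, in which a tree of latent variables stands between the class and the features. On data sampled from three-state models, they found that HNB classifiers can be considerably more accurate than naive Bayes classifiers. They also posed their learning task for records that may contain only some of the features. Both points lead to one question: how well can an HNB model hide its class from small sets of features? The answer limits the advantage of HNB models over low-order statistics, and it governs how much is lost when records are incomplete.

Most of what is known comes from the study of Markov models on trees. When the tables are invertible, and under mild further conditions, triples of leaves determine the model [3]. Two-state models can be learned in polynomial time with no rank condition [4]. Four states suffice to encode a parity [10], which is independent of any $n-1$ of its $n$ inputs.

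The closest work is that of Koehler and Mossel [7], who build on [8]. They consider complete trees with a single transition matrix whose second eigenvalue is zero. They show that the root can be recoverable and yet independent of every set of $n^c$ leaves, where $c>0$ depends on the arity. Three states are enough for this, and they note that on their trees the result is tight up to the value of $c$. Low-degree hardness for other matrices is studied in [5], and heavy noise at the leaves in [6]. In cryptography the same phenomenon is called bounded indistinguishability [1,2]. We know of no earlier sublinear limit that holds for all three-state trees.

Here we prove such a limit. A three-state HNB model that keeps a constant advantage over guessing, and hides a binary class from all sets of fewer than $k$ features, must have $\Omega(k^2)$ features. We assume nothing about the shape of the tree, the ranks or positivity of the tables, or the sizes of the finite feature domains. We also show that $k^3$ features suffice when $k$ is a power of two.

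For incomplete records the conclusion has two sides. Any fixed positive rate of missing values can make the task of [12] require $\exp(\Omega(n^{1/3}))$ records, already with three states. Hence no improvement of the search algorithm can give a polynomial sample guarantee for that task. On the other hand, three-state models cannot lose their class information at the exponential rate that four-state models can.

Section 2 fixes notation and proves a lemma about three-state variables. Section 3 states the square-root bound. Section 4 gives the examples and the consequences for incomplete records, and Section 5 says what remains open. The longer proofs are in the appendix.

## 2 HNB models

An *HNB model* is a Bayesian network on a rooted tree, with the class $C$ at the root, features $Y_1,\dots,Y_n$ at the leaves, and latent variables in between. All variables are finite. The model is *$r$-state* if every latent variable has at most $r$ states. We take $C$ to be uniform on $\{0,1\}$. With more classes, Theorems 1 and 2 apply to any two of them.

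The search in [12] is confined to *regular* models. If every latent variable has at least three neighbors, regularity means that its cardinality is at most the product of its neighbors' cardinalities divided by the largest of them. Our examples are regular. Our general bounds do not require regularity.

### 2.1 Separation and order

For a signed measure $\mu$ on a finite set, let $\|\mu\|=\frac12\sum_x|\mu(x)|$. For a set $S$ of features, put
$$\Delta_S=\|P(Y_S\mid C=1)-P(Y_S\mid C=0)\|.$$
The *separation* $\Delta$ is this quantity for the set of all features. The *accuracy* of the model, meaning that of its Bayes classifier, is $(1+\Delta)/2$.

The model has *order at least $k$* if $\Delta_S=0$ whenever $|S|<k$. In that case records with fewer than $k$ features say nothing about the class. For $k\ge2$ the naive Bayes classifier built from the true marginals does no better than guessing. For $k\ge3$ the same holds for tree-augmented naive Bayes classifiers.

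### 2.2 Contrasts

A *contrast* is a signed measure of total mass zero. A *channel* $A$ is a family of distributions $A_z$, called its rows. It maps $\mu$ to $\mu A=\sum_z\mu(z)A_z$, and $\|\mu A\|\le\|\mu\|$. The channel $A\otimes B$ has rows $A_z\otimes B_z$.

After the states are renamed, every contrast on three states has the form
$$\mu=\pm\theta\,\bigl(\delta_3-q\delta_1-(1-q)\delta_2\bigr),\qquad \theta=\|\mu\|,\quad 0\le q\le1, \tag{1}$$
where $\delta_z$ is the point mass at $z$. Thus it compares one state with a mixture of the other two. This fails for four states. With the names in (1), write
$$\nu=\delta_1-\delta_2,\qquad \omega(\mu)=\theta q(1-q),\qquad J(B)=q\|B_3-B_1\|+(1-q)\|B_3-B_2\|.$$

**Lemma 1** *Let $\mu$ be as in (1), with $\theta\le1$. For any channels $A$ and $B$:*

*(a)* $\bigl|\,\|\mu(A\otimes B)\|-2\omega(\mu)\|\nu A\|\,\|\nu B\|\,\bigr|\le\|\mu A\|+\|\mu B\|$;

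*(b)* $\|\mu(A\otimes B)\|\le\|\mu A\|+\theta J(B)$;

*(c)* $\theta J(B)\le1-\frac12(1-\|\mu B\|)^2$.

**Proof:** Let $\bar A=qA_1+(1-q)A_2$, and define $\bar B$ likewise. Then
$$qA_1\otimes B_1+(1-q)A_2\otimes B_2=\bar A\otimes\bar B+q(1-q)\,\nu A\otimes\nu B.$$
Part (a) follows because $\|\nu A\otimes\nu B\|=2\|\nu A\|\|\nu B\|$ and $\|A_3\otimes B_3-\bar A\otimes\bar B\|\le\|A_3-\bar A\|+\|B_3-\bar B\|$.

For (b), write $\mu(A\otimes B)$ as $\pm\theta$ times
$$(A_3-\bar A)\otimes B_3+qA_1\otimes(B_3-B_1)+(1-q)A_2\otimes(B_3-B_2).$$

For (c), let $a$ and $b$ be the masses of the pointwise minima $\min(B_3,qB_1)$ and $\min(B_3,(1-q)B_2)$. With $x=\|B_3-\bar B\|$ we have $a+b\ge1-x$. Also $a\le q$ and $a\le1-\|B_3-B_1\|$, and similarly for $b$. Hence $1-J(B)\ge a^2+b^2\ge(1-x)^2/2$. The function $f(x)=1-(1-x)^2/2$ is concave with $f(0)\ge0$, so $\theta J(B)\le\theta f(x)\le f(\theta x)$. Q.E.D.

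Call a tree of channels *normal* if every internal node, including the root, has three states and two children. We also allow a three-state root with a single leaf. Given a contrast $\mu$ at the root, let $\mu_v$ be its image at node $v$. Let $N_S(\mu)$ be the norm of its image on a set $S$ of leaves, and write $N(\mu)$ when $S$ contains all leaves. Note that $N_S$ increases with $S$.

A three-state HNB model can be made normal without changing any $N_S$. Add unreachable states, split nodes of high degree using identity channels, and compose the channels through nodes with one child. If the root's only child is internal, move $\mu$ to that child. Starting from the difference of the two class point masses, we obtain a contrast with $\|\mu\|\le1$ and $N_S(\mu)=\Delta_S$.

In a two-state model every $\mu_v$ has a zero entry, so $\omega(\mu_v)=0$. Applying Lemma 1(a) at every internal node gives
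$$\Delta\le\sum_i\Delta_{\{i\}}\qquad\text{for two-state models.} \tag{2}$$
Two states therefore cannot hide the class even from single features.

## 3 The square-root bound

### 3.1 Exact and approximate hiding

**Theorem 1** *If a three-state HNB model with $n$ features has order at least $k\ge1$, then*
$$\Delta\le n/k^2.$$

Equality is attained for $(n,k)=(1,1)$, $(2,2)$ and $(3,2)$; see Section 4.1. An arbitrarily small change of parameters can destroy exact independence, so for statistical purposes we need a quantitative version.

**Theorem 2** *Every three-state HNB model with $n$ features and separation $\Delta>0$ has a set $S$ of fewer than $3\sqrt{n/\Delta}$ features such that*
$$\Delta_S\ \ge\ \Bigl(\frac{\Delta}{20n^2}\Bigr)^{(24\log_2n+84)\sqrt{n/\Delta}}.$$
*For $\Delta$ bounded away from zero, the right side is $\exp(-O(\sqrt n\log^2n))$.*

### 3.2 A weighted form

Both theorems follow from a statement in which leaf $i$ has a real *price* $p_i$. Write $p(S)=\sum_{i\in S}p_i$.

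**Proposition 1** *Fix $n_0\ge1$ and $0<\varepsilon\le1/10$, and put $D=\log_2n_0+3$ and $\Lambda=\varepsilon^{-4D-2}$. Consider a normal tree with $n\le n_0$ leaves and prices $p_i\ge2$. Let $\kappa\ge0$, and let $\mu$ be a contrast at the root with $\|\mu\|\le1$ such that*
$$N_S(\mu)\le\Lambda^{p(S)-\kappa}\quad\text{for every set $S$ of leaves.} \tag{3}$$
*Then*
$$N(\mu)\le\frac{\sum_i(p_i+1)^2}{(\kappa+1)^2}+10(n-1)^2\varepsilon. \tag{4}$$

Prices make an induction possible. A subtree below a nearly singular edge behaves like a noisy observation of one bit. At random, we either delete it or replace it by a single expensive leaf that shows this bit, in such a way that the expected numerator of (4) does not grow. When no such edge is left, the argument reduces to one, two or three relevant leaves.

## 4 Examples and incomplete records

### 4.1 Three-state models of high order

An *agreement gate* turns an input bit into $d$ output bits through a latent variable $Z\in\{0,1,*\}$. On input 0, $Z$ is uniform on $\{0,1\}$ and all outputs equal $Z$. On input 1, $Z=*$ and the outputs are independent fair bits. The outputs are independent given $Z$, and each one alone is independent of the input.

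A single gate has order two and separation $1-2^{1-d}$. For $d=2$ and $d=3$ this gives equality in Theorem 1. A single feature equal to the class gives the case $(1,1)$.

Gates can be composed by feeding each output into a new gate and summing out the intermediate bits. Up to relabeling, the resulting chain of latent variables is the three-state example of [7]. We add two things to it. The first is a proof that arity eight suffices. The second is a bottom layer that makes the model fragile under any positive rate of missing values. That layer is a NAND tree at the golden-ratio bias familiar from [11]. Using recursion to produce noise sensitivity is a known idea [9].

Fix $0<\rho<1$. In an *incomplete record* the class is recorded, and each feature is recorded independently with probability $\rho$. Let $\Delta(\rho)$ be the distance between the two class-conditional distributions of the feature part of such a record. It equals the average of $\Delta_S$ over the random recorded set $S$. Consequently
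$$\Delta(\rho)\ge\rho^{|S|}\Delta_S\quad\text{for every }S. \tag{5}$$

**Theorem 3** *(a) For every $n=8^h$ with $h\ge1$, some regular three-state HNB model with $n$ binary features has $\Delta\ge0.86$ and order at least $n^{1/3}$.*

*(b) For every $0<\rho<1$ there is a $\beta>0$ such that, for all large $n$, some regular three-state HNB model with $n$ binary features has $\Delta\ge0.86$ and $\Delta(\rho)\le\exp(-\beta n^{1/3})$.*

### 4.2 The number of records

The *mirror* of a model is obtained by exchanging its two class labels. Suppose a learner knows everything about the model except whether it has been mirrored. If the accuracy is at least 0.9, one complete record settles the matter with probability at least 0.9.

Let $R_r(n)$ be the number of independent incomplete records needed to settle it with error probability at most $1/3$. We take the worst case over all $r$-state HNB models with $n$ features and accuracy at least 0.9.

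**Theorem 4** *Fix $0<\rho<1$. With constants depending on $\rho$,*
$$R_2(n)=O(n^2),$$
$$\exp(\Omega(n^{1/3}))\le R_3(n)\le\exp(O(\sqrt n\log^2n)),$$
$$R_r(n)=\exp(\Theta(n))\quad\text{for }r\ge4.$$

**Proof:** The distributions of one incomplete record under a model and under its mirror are at distance $\Delta(\rho)$. So at least $1/(3\Delta(\rho))$ records are necessary. Estimating the probability of an event that attains this distance shows that $O(\Delta(\rho)^{-2})$ records are sufficient.

The upper bounds now follow from (5). Use a single feature given by (2) for $r=2$, the set given by Theorem 2 for $r=3$, and all features for $r\ge4$.

The lower bound for $r=3$ follows from Theorem 3(b). For $r\ge4$, let $C$ be the parity of $n$ fair bits, as in [10]. This is an HNB model on a binary tree in which each latent variable holds the parities of its two branches. It has $\Delta=1$ and $\Delta(\rho)=\rho^n$. Q.E.D.

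The lower bounds apply to every method of learning a classifier. On complete test records, the accuracies of a classifier under a model and under its mirror add up to one. So after training on $m$ incomplete records, any learner has expected accuracy at most $\frac12+\frac12m\Delta(\rho)$ under one of the two. For the models of Theorem 3(b) and polynomial $m$, this is $\frac12+o(1)$, although accuracy 0.93 is attainable.

## 5 Concluding remarks

The three-state models used in the experiments of [12] occupy an intermediate position. Among accurate HNB models, the largest possible order is one with two states and $n$ with four. With three states it lies between $\Omega(n^{1/3})$ and $O(n^{1/2})$. The same three regimes appear in the loss of class information caused by missing values.

We have not determined the exact exponent between $1/3$ and $1/2$. The equality cases of Theorem 1 are small and do not establish that $1/2$ is asymptotically optimal. The upper bounds in Theorem 4 concern two known hypotheses, and we do not know whether an entirely unknown three-state model can be learned from $\exp(o(n))$ incomplete records. Finally, our examples have singular tables, so they say nothing about randomly chosen parameters.

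## Appendix: Proofs

We use two elementary facts.

**(F1)** Let $\mu$ be a contrast with $\|\mu\|\le1$. If the channel from a node to the leaves of one of its branches is changed by at most $\delta$ in each row, then $N(\mu)$ changes by at most $2\delta$. This holds because $\mu$ is a difference of two nonnegative measures of mass at most one.

**(F2)** Distributions $U_0,U_1$ at distance $t$ can be written as $U_b=(1-t)Q+tQ_b$ for some distributions $Q,Q_0,Q_1$. This is the usual maximal coupling.

**Proof of Proposition 1:** Put $K=\kappa+1$, $d_i=p_i+1$ and $c=\sum_id_i^2$. Since $N(\mu)\le1$, we may assume $c<K^2$. We use induction on $n$. Whenever leaves are deleted, the tree is made normal again as in Section 2.2.

For $n=1$, let $x=K-d_1>0$. Then (3) gives
$$N(\mu)\le\Lambda^{-x}\le e^{-2x}\le(1+x)^{-2}\le d_1^2/K^2.$$

Now let $n\ge2$. Call a leaf *weak* if the rows of the channel on its edge are pairwise within $\varepsilon$. By (F1), deleting a weak leaf changes $N(\mu)$ by at most $2\varepsilon$, and (4) follows by induction. So assume that no leaf is weak.

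Call an edge between internal nodes *thin* if its channel $T$ satisfies $\|\xi T\|<\varepsilon^2$ for some contrast $\xi$ of norm one.

*Part 1: there is a thin edge $u\to w$.*

Name the states of $u$ so that $\xi=\delta_3-q\delta_1-(1-q)\delta_2$, changing the sign of $\xi$ if necessary. Put $m=T_1-T_2$ and $e=\xi T$. Let $n_w$ be the number of leaves below $w$, so that $2\le n_w<n$, and let $c_w$ be their share of $c$.

Let $\mathcal K$ be the convex hull of the functions
$$z\mapsto\Lambda^{-p(S)}E[\varphi(Y_S)\mid w=z],$$
where $S$ is a nonempty set of leaves below $w$ and $|\varphi|\le1$. This set is compact, and its members are bounded by $\Lambda^{-2}$ in absolute value. For a contrast $\alpha$ at $w$, define
$$L(\alpha)=\max_S\Lambda^{-p(S)}N_S(\alpha)=\tfrac12\max_{\tau\in\mathcal K}\alpha\cdot\tau.$$

Let $\ell$ be the minimum of $L(m+ye)$ over $|y|\le1/\varepsilon$, attained at $y^*$. Then $\ell\le L(m)\le\Lambda^{-2}$. Define $p\in[2,\infty]$ by $\Lambda^{-p}=\ell/(1+\varepsilon)$.

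The contrast $\alpha=(m+y^*e)/(1+\varepsilon)$ satisfies $\|\alpha\|\le1$, $\|m-\alpha\|\le2\varepsilon$ and $L(\alpha)=\Lambda^{-p}$. Apply the induction hypothesis to $\alpha$ in the subtree at $w$, with $p$ in place of $\kappa$, passing to the limit if $p=\infty$. This gives
$$t:=N(m)\le\frac{c_w}{(p+1)^2}+10(n_w-1)^2\varepsilon+2\varepsilon. \tag{6}$$

Next we choose a function $s$ from the states of $u$ to $[0,1]$. If $\ell=0$, take $s=(1,0,q)$. If $\ell>0$, the minimax theorem gives $\tau\in\mathcal K$ with $(m+ye)\cdot\tau\ge2\ell$ for all $|y|\le1/\varepsilon$. The function $h(z)=T_z\cdot\tau$ then satisfies
$$h(1)-h(2)\ge2\ell+|e\cdot\tau|/\varepsilon,\qquad h(3)-qh(1)-(1-q)h(2)=e\cdot\tau.$$
Hence $(h-h(2))/(h(1)-h(2))=(1,0,q')$ with $|q'-q|\le\varepsilon$. Take
$$s=\frac{h-\min h}{\max h-\min h}.$$
In each of the cases $q'<0$, $0\le q'\le1$ and $q'>1$, every coordinate of $s$ is within $\varepsilon$ of the corresponding coordinate of $(1,0,q)$.

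Form two smaller trees. In $\Gamma'$, the subtree at $w$ is replaced by a binary leaf $B$ of price $p$, with $P(B=1\mid u=z)=s(z)$. In $\Gamma''$, that subtree is deleted. Let $N'$ and $N''$ be their values of $N(\mu)$.

The tree $\Gamma''$ inherits (3). We show that $\Gamma'$ satisfies (3) when $\ell>0$. Only sets $S\cup\{B\}$ need checking, where $S$ is a possibly empty set of leaves outside the subtree at $w$. For $|\psi|\le1$ we can write
$$E[\psi(y,B)\mid u=z]=f(y)+g(y)h(z),$$
where
$$|g|\le\frac{2}{\max h-\min h}\le\frac1\ell,\qquad |f|\le1+\frac{\Lambda^{-2}}{\ell}\le\frac\varepsilon\ell.$$
Let $E_\mu$ denote integration against the signed measure generated by $\mu$. By (3),
$$\tfrac12E_\mu f(Y_S)\le(\varepsilon/\ell)\Lambda^{p(S)-\kappa}.$$
By the definition of $\mathcal K$ and conditional independence given $u$, the number $\frac12E_\mu[g(Y_S)h(u)]$ is a convex combination of numbers
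$$\tfrac12\Lambda^{-p(S')}E_\mu[g(Y_S)\varphi(Y_{S'})]\le\ell^{-1}\Lambda^{-p(S')}N_{S\cup S'}(\mu)\le\ell^{-1}\Lambda^{p(S)-\kappa},$$
with $S'$ below $w$ in the original tree. Add the two bounds and maximize over $\psi$. Since $(1+\varepsilon)/\ell=\Lambda^p$, we get $N_{S\cup\{B\}}(\mu)\le\Lambda^{p+p(S)-\kappa}$, as required.

It remains to compare the three trees. Let $U_1$ and $U_0$ be the distributions of the leaves below $w$ given $u=1$ and $u=2$ respectively. Their distance is $t$. Given $u=z$, the distribution of those leaves is within $\varepsilon^2+\varepsilon\le2\varepsilon$ of $s(z)U_1+(1-s(z))U_0$. By (F2), this mixture is obtained by ignoring $B$ with probability $1-t$, and otherwise passing $B$ through a channel. Together with (F1), this gives
$$N(\mu)\le tN'+(1-t)N''+4\varepsilon.$$

Put $t_0=\min\{t,c_w/(p+1)^2\}$. Since $N',N''\in[0,1]$,
$$N(\mu)\le t_0N'+(1-t_0)N''+(t-t_0)+4\varepsilon.$$
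Apply the induction hypothesis to $\Gamma''$, and also to $\Gamma'$ if $\ell>0$. If $\ell=0$, then $t_0=0$ and $\Gamma'$ is not needed. The new leaf contributes at most $c_w$ to the averaged numerator, by the choice of $t_0$. Bounding $t-t_0$ by (6), we obtain
$$N(\mu)\le c/K^2+\bigl[10(n-n_w)^2+10(n_w-1)^2+6\bigr]\varepsilon.$$
The positive integers $n-n_w$ and $n_w-1$ add up to $n-1$, so (4) follows.

*Part 2: there is no thin edge.*

We write $N_S$ for $N_S(\mu)$, and $N_v$ when $S$ is the set of leaves at or below $v$. Since $18\le c<K^2$, we have $K>4$.

Call a set of one or two leaves *visible* if $N_S>1/\Lambda$. By (3), a visible pair $\{i,j\}$ has $d_i+d_j>K$, and a visible leaf $i$ has $d_i>K-1$. In either case the set contributes more than $K^2/2$ to $c$. Therefore
$$\text{no two visible sets are disjoint.} \tag{7}$$

Call an internal node $v$ *active* if $\omega(\mu_v)\ge\varepsilon$. The subtrees at its two children are its *sides*. A leaf below $v$ is *near* $v$ if its distance from $v$ is at most $D$.

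For $j\le3$, a side with at least $j$ leaves has at least $j$ near leaves. To see this, give each leaf the weight $2^{-\text{depth}}$, with depth measured within the side. The weights sum to one. Removing the $j-1$ largest leaves a total of at least $1/4$, so the $j$th largest is at least $1/(4n)$.

*Claim. If $v$ is active, any two near leaves $i,j$ on different sides form a visible pair.*

Suppose not, so that $N_i,N_j\le N_{\{i,j\}}\le1/\Lambda$. Let $A$ and $B$ be the channels from $v$ to $i$ and to $j$. Every internal edge acts bijectively on contrasts and keeps at least a fraction $\varepsilon^2$ of their norm. Since $i$ is not weak, some contrast $\xi$ at $v$ of norm one has $\|\xi A\|\ge\varepsilon^{2D}$.

Write $\mu_v$ as in (1). Then $\theta\ge4\varepsilon$, and
$$\xi=\pm\xi(3)\,\mu_v/\theta+\bigl((1-q)\xi(1)-q\xi(2)\bigr)\nu.$$
The coefficients of $\mu_v/\theta$ and $\nu$ have absolute value at most one. Hence
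$$\|\nu A\|\ge\varepsilon^{2D}-1/(4\varepsilon\Lambda)\ge\varepsilon^{2D}/2,$$
and the same holds for $B$. Lemma 1(a) gives $N_{\{i,j\}}\ge\varepsilon^{4D+1}/2-2/\Lambda\ge3/\Lambda$. This contradiction proves the claim.

At an internal node $v$ with children $v',v''$, Lemma 1(a) also gives
$$N_v\le N_{v'}+N_{v''}+2\omega(\mu_v). \tag{8}$$
The last term is always at most $1/2$. When (8) is applied repeatedly from the root, the inactive nodes and the invisible leaves contribute at most $3n\varepsilon$ altogether. There are three cases.

*Case 1: some leaf $i$ is visible.* By (7), no other leaf is visible and every visible pair contains $i$. By the claim, only the parent of $i$ can be active. At that parent use Lemma 1(b) and (c), with $B$ the channel to $i$. Use (8) everywhere else. This gives
$$N(\mu)\le1-\tfrac12(1-N_i)^2+3n\varepsilon.$$
Put $x=K-d_i\in(0,1)$. By (3), $N_i\le\Lambda^{-x}\le2^{-x}\le1-x/2$. So $N(\mu)\le1-x^2/8+3n\varepsilon$. There is at least one other leaf, and therefore
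$$\frac c{K^2}\ge\frac{(K-x)^2+9}{K^2}\ge1-\frac{2x}K+\frac9{K^2}\ge1-\frac{x^2}9.$$
Thus $N(\mu)\le c/K^2+3n\varepsilon$.

*Case 2: no leaf is visible and at most one node is active.* With no active node, $N(\mu)\le3n\varepsilon$. With one, $N(\mu)\le1/2+3n\varepsilon$, and the claim supplies a visible pair, so $c/K^2>1/2$.

*Case 3: no leaf is visible and at least two nodes are active.* Every active node has a visible pair below it. By (7), the active nodes lie on one path from the root. Let $v$ be the highest, let $w$ be another, and let $\{j,l\}$ be a visible pair below $w$.

If the side of $v$ containing $w$ had three or more leaves, it would have a near leaf outside $\{j,l\}$. The claim would then give a visible pair disjoint from $\{j,l\}$. So that side consists of $w$ and its two children $j,l$. If the other side had two or more leaves, two near ones could be paired with $j$ and $l$, again contradicting (7). So the other side is a single leaf $i$.

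All three pairs among $i,j,l$ are visible. Hence $d_i+d_j+d_l>3K/2$, and so $c/K^2>3/4$. Moreover $N(\mu)\le N_v+3n\varepsilon$. We finish by showing that $N_v\le3/4+5\varepsilon$.

Write $\mu_w$ in the form (1), with parameter $q'$ and norm at least $4\varepsilon$. Since $j$ and $l$ are invisible, the third row of each of their channels is within $1/(4\varepsilon\Lambda)\le\varepsilon$ of the $q'$-mixture of its first two rows. Replace these rows by the mixtures, which changes $N_v$ by at most $4\varepsilon$. Now $j$ and $l$ are noisy observations of two bits. The bits are independent given $w$, and each equals 1 with probabilities $(1,0,q')$ in the three states of $w$. Observing the bits themselves can only increase $N_v$.

Write $\mu_v$ in the form (1), and let $U$ be the channel from $v$ to the two bits. On the outcomes $00,01,10,11$, its rows have the form
$$U_z=(1-x_z-y_z,\ y_z,\ y_z,\ x_z-y_z),\qquad 0\le x_z\le1,\quad 0\le y_z\le\tfrac14.$$
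Since $\mu_w\cdot(1,0,q')=0$, we have $x_3=qx_1+(1-q)x_2$. So $|x_3-x_1|\le1-q$ and $|x_3-x_2|\le q$. Direct calculation gives
$$\|U_3-U_z\|=|y_3-y_z|+\max\{|x_3-x_z|,\,|y_3-y_z|\}.$$
Consequently
$$J(U)\le\tfrac14+q\max\{1-q,\tfrac14\}+(1-q)\max\{q,\tfrac14\}\le\tfrac34.$$
Lemma 1(b) now yields $N_v\le N_i+3/4+4\varepsilon\le3/4+5\varepsilon$.

Finally, $3n\le10(n-1)^2$ for $n\ge2$, and $3n+5\le10(n-1)^2$ for $n\ge3$. So (4) holds in all three cases. Q.E.D.

**Proof of Theorem 1:** Apply Proposition 1 with $n_0=n$, all prices equal to $p\ge2$, and $\kappa=pk$. Condition (3) holds because its left side is zero when $|S|<k$, and its right side is at least one otherwise. Hence
$$\Delta\le\frac{n(p+1)^2}{(pk+1)^2}+10n^2\varepsilon.$$
Let $p\to\infty$ and $\varepsilon\to0$. Q.E.D.

**Proof of Theorem 2:** Take $n_0=n$, $\varepsilon=\Delta/(20n^2)$, all prices equal to 2, and $\kappa=6\sqrt{n/\Delta}$. The right side of (4) is then less than $\Delta/4+\Delta/2$, so (3) must fail. Thus $\Delta_S>\Lambda^{2|S|-\kappa}$ for some $S$. Since $\Delta_S\le1$, we have $|S|<\kappa/2$. Also
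$$\Delta_S>\Lambda^{-\kappa}=\varepsilon^{(4\log_2n+14)\kappa},$$
which is the stated bound. Q.E.D.

**Proof of Theorem 3:** (a) Compose agreement gates with $d=8$ to depth $h$. The class is the input of the top gate, and the final outputs are the features. Every latent variable has three states and at least three neighbors, so the model is regular.

A bare bit has order at least one. Suppose that each of the eight branches below a gate has order at least $k$ with respect to its own input. A set of fewer than $2k$ features contains $k$ or more features from at most one branch. Its distribution therefore depends on at most one output of the gate, and that output is independent of the gate's input. By induction, the model has order at least $2^h=n^{1/3}$.

To bound the separation, we estimate all bits from the leaves upward, allowing the answer "undecided". The features are known exactly. At a gate, count the outputs estimated as 0 and those estimated as 1, and let $m$ be the smaller count. Estimate the input as 0 if $m=0$, as undecided if $m=1$, and as 1 if $m\ge2$. We claim that the following bounds hold at every depth.

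| True bit | Probability of a wrong estimate | Probability of a wrong or undecided estimate |
|---|---|---|
| 0 | at most 0.008 | at most 0.114 |
| 1 | at most 0.022 | at most 0.156 |

They hold at the leaves. Assume that they hold for the outputs of a gate.

If the input is 0, the outputs share one fair bit. Given that bit, their estimates are independent, and $m$ is at most the number of wrong ones. Hence
$$P(m\ge2)\le\tfrac12\tbinom82(0.008^2+0.022^2)<0.0077,$$
$$P(m\ge1)\le1-\tfrac12(0.992^8+0.978^8)<0.113.$$

If the input is 1, the eight estimates are independent. Each equals 0 with probability at least $0.443$ and equals 1 with probability at least $0.422$. A union bound over the two counts gives
$$P(m=0)\le0.557^8+0.578^8<0.0218,$$
$$P(m\le1)\le0.557^8+0.578^8+8(0.443)(0.557)^7+8(0.422)(0.578)^7<0.154.$$

This proves the claim. The event that the class is estimated as 0 shows that $\Delta\ge0.886-0.022>0.86$.

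(b) Let $\gamma=(\sqrt5-1)/2$, so that $1-\gamma^2=\gamma$. Consider a complete binary NAND formula of depth $g$ whose arguments are independently 1 with probability $\gamma$. Every subformula is then 1 with probability $\gamma$.

The distribution of the arguments given the value of the formula is generated by a three-state tree. At each NAND, the latent variable records whether its two arguments are $(1,1)$, are $(1,0)$, or begin with 0. Each of these events determines the value of the NAND, and given each of them the two arguments are independent.

Record each argument of the formula with probability $\rho$. Let $X_g$ be the posterior probability that the formula equals 1, and put $V_g=\operatorname{Var}(X_g)/(\gamma(1-\gamma))$. Then $V_0=\rho$. Also, $X_{g+1}$ is distributed as one minus the product of two independent copies of $X_g$. It follows that
$$V_{g+1}=2\gamma^2V_g+\gamma(1-\gamma)V_g^2=V_g-\gamma^3V_g(1-V_g).$$
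Since $\rho<1$, the sequence decreases to zero. Given the two values of the formula, the distributions of the recorded arguments are at distance
$$\frac{E|X_g-\gamma|}{2\gamma(1-\gamma)}\le2\sqrt{V_g}.$$
Fix $g$, depending only on $\rho$, so that this distance is at most $1/56$.

Take the model of part (a). Replace each feature by the $2^g$ arguments of such a formula, drawn conditionally on the formula's value being that feature. The new model is regular and three-state. The old features are functions of the new ones, so we still have $\Delta\ge0.86$.

Consider a bit lying $j$ agreement gates above the NAND layer. Let $t_j$ be the distance between the two conditional distributions of the recorded features below it, so that $t_0\le1/56$. By (F2), each of the eight branches below the next gate independently ignores its own input with probability $1-t_j$. If at least seven do so, the record does not depend on the gate's input. Hence $t_{j+1}\le28t_j^2$, and
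$$\Delta(\rho)=t_h\le(28t_0)^{2^h}\le2^{-2^h}.$$

For large $n$, take the largest $h$ with $2^g8^h\le n$. Make up the remaining features with independent fair bits attached to $C$. Then $2^h\ge\frac12(n/2^g)^{1/3}$, which gives the required bound. Q.E.D.
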